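\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rk}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm E}
\newcommand{\tp}[1]{{#1}^{\mathsf T}}
\newcommand{\bL}{{\bf L}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}

\title{A Short Proof of Posterior Contraction in Bayesian Dynamic Modeling of Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-varying covariance matrix can be modeled by placing a Gaussian process prior on its Cholesky factor. The contraction theorem of Lan et al.\ for this model gives a rate in average Hellinger distance in terms of the concentration function of the prior. We prove it without sieves, covering numbers, Borell's inequality or any general contraction theorem. Instead, we average one explicit statistic over the prior and control the average by the Cauchy--Schwarz inequality and a Gaussian integral. The only result quoted from the theory of Gaussian processes is the Cameron--Martin formula. The argument bounds the posterior risk at every sample size. It needs the non-degeneracy condition of the original proof only for the true parameter, and an example shows that the theorem is false if this condition is omitted.
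\end{abstract}

\section{Introduction}

In many multivariate time series, such as recordings of brain activity, the dependence among components changes over time. Gaussian process (GP) priors on a matrix square root describe such changes while respecting positive definiteness \citep{wilson11,fox15}. \citet[Theorem 2.2]{lan20} give a posterior contraction theorem for a model of this kind, with a GP prior on the Cholesky factor. This paper provides an elementary proof of their theorem.

The original proof, which is the only one we know, follows the standard route. It applies Theorem 4 of \citet{ghosal07}, which combines Le Cam--Birg\'e tests over coverings of a sieve. The sieve and its entropy bound come from Theorem 2.1 of \citet{vdv08a}, which rests on Borell's isoperimetric inequality. To connect the two, three statistical divergences are compared with the uniform norm. This last step is delicate, because the prior charges nearly singular matrices, where the Hellinger distance is not Lipschitz in the Cholesky factor (see Remark \ref{rk:compare}).

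Several authors have shortened parts of this route in other settings. \citet{walker04} and \citet{xing08} weight the covering sets by their prior mass, and \citet{jeong25} constructs explicit tests for Gaussian models with unknown variance. These arguments still use coverings. Prior mass alone is enough when the likelihood is raised to a power less than one \citep{zhang06,bhattacharya19}, or when it is replaced by robust test statistics averaged over the prior \citep{baraud24}, but both approaches change the posterior. For the ordinary posterior, \citet{kleijn21} shows that tests need only have power on average under the prior.

Our proof is closest in spirit to the last two works. We also average over the prior, but only as a device for analyzing the ordinary posterior. The statistic we average is a product of the type used in testing by betting \citep{waudby24}, and averaging it is the method of mixtures of \citet{robbins70}. The main observation is that the cost of this averaging is the prior integral of a reciprocal local prior mass, and that for a Gaussian prior this integral can be computed exactly.

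The paper makes three contributions:
(a.) a short, self-contained proof of the contraction theorem;
(b.) a finite-sample risk bound, which puts no condition on how close the prior draws come to singularity;
(c.) an example showing that a non-degeneracy condition on the truth cannot be omitted.

Section \ref{sec:model} describes the model and states the results, and Section \ref{sec:conclusion} discusses their scope. Complete proofs are in the supplement that follows the references.

\section{Bayesian Dynamic Modeling of the Covariance Matrices}\label{sec:model}

\subsection{The Model and the Prior}

Fix a dimension $D$ and an index set $\mathcal X$. We identify $L^\infty(\mathcal X)^{D(D+1)/2}$ with the space of bounded functions $\bL=[l_{jk}]$ from $\mathcal X$ to the lower triangular $D\times D$ matrices, with norm $\|\bL\|_\infty=\max_{j,k}\sup_t|l_{jk}(t)|$. The design points $t_1,\dots,t_n\in\mathcal X$ are arbitrary; they may repeat and may depend on $n$. The data $Y^{(n)}=(Y_1,\dots,Y_n)$ follow the model
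\begin{equation}\label{eq:model}
Y_i\mid\bL\ \overset{ind}{\sim}\ \mathcal N_D\big(0,\bL(t_i)\tp{\bL(t_i)}\big),\qquad \bL\sim\Pi .
\end{equation}
Under $\Pi$, the process $\bL-\bI$ is a tight, Borel measurable, centered Gaussian element of this space, with reproducing kernel Hilbert space (RKHS) $\mathbb H$. Its entries may be dependent. Each $l_{jj}(t_i)$ is normal with mean one, so $\bL(t_i)$ is almost surely invertible and $Y_i$ has a density $p_{\bL,i}$. We write $P^{(n)}_{\bL}$ for the law of the data and $\Pi_n(\cdot\mid Y^{(n)})$ for the posterior. The loss is the average squared Hellinger distance
\[
d_n^2(\bL,\bL_0)=\frac1n\sum_{i=1}^n\int\big(\sqrt{p_{\bL,i}}-\sqrt{p_{\bL_0,i}}\big)^2 .
\]
Neither the likelihood nor $d_n$ depends on the signs of the columns of $\bL(t_i)$.

Given a fixed center $\bJ$, the concentration function at the true parameter $\bL_0$ is
\begin{equation}\label{eq:phi}
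\phi_{\bL_0}(\eps)=\inf_{h\in\mathbb H:\ \|\bJ+h-\bL_0\|_\infty<\eps}\|h\|_{\mathbb H}^2-\log\Pi\big(\|\bL-\bJ\|_\infty<\eps\big).
\end{equation}
Taking $\bJ={\bf 0}$ gives formula (12) of \citet{lan20} as printed, and taking $\bJ=\bI$ gives that formula for the centered process $\bL-\bI$. Everything below holds for both choices.

The original proof works under a lower bound on the diagonals of the Cholesky factors. This assumption appears in its Lemma B.1, although not in the statement of the theorem. We use it only for the truth, and only at the design points:
\begin{equation}\label{eq:nondeg}
|l_{0,jj}(t_i)|\ge c_0>0\qquad\text{for all } j,\ i \text{ and } n.
\end{equation}
Since $\bL_0$ is bounded and triangular, Cramer's rule shows that under \eqref{eq:nondeg} the numbers
\[
\kappa_n:=\max_{i\le n}\|\bL_0(t_i)^{-1}\|_{\rm op}
\]
are bounded in $n$.

\subsection{Posterior Contraction Theorem}

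\begin{thm}[Posterior contraction]\label{thm:main}
In the model \eqref{eq:model}, let $\bL_0\in L^\infty(\mathcal X)^{D(D+1)/2}$ be invertible at the design points. There is a constant $C_D$, depending only on $D$, such that for all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eq:risk}
\E_{\bL_0}\int d_n^2(\bL,\bL_0)\,\Pi_n(d\bL\mid Y^{(n)})\le C_D\Big(\kappa_n^2\eps^2+\frac{\phi_{\bL_0}(\eps)}{n}\Big).
\end{equation}
In particular, if \eqref{eq:nondeg} holds and $\phi_{\bL_0}(\eps_n)\le n\eps_n^2$, then for every $M_n\to\infty$,
\begin{equation}\label{eq:contract}
\Pi_n\big(\bL: d_n(\bL,\bL_0)>M_n\eps_n\mid Y^{(n)}\big)\to0\quad\text{in $P^{(n)}_{\bL_0}$-probability.}
\end{equation}
\end{thm}
\begin{proof}
The proof is given in Section \ref{apx:main} of the supplement.
\end{proof}

\begin{rk}
Assertion \eqref{eq:contract} is the conclusion of Theorem 2.2 of \citet{lan20}, with the same priors, distance and rate. Their additional hypotheses, that $\eps_n\ge n^{-1/2}$ and that $\bL_0$ lies in the support of $\Pi$, are not needed. For mean regression, risk bounds of the form \eqref{eq:risk} were obtained by \citet{vdv11} using tests and entropy.
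\end{rk}

\begin{rk}\label{rk:compare}
The proof avoids two difficulties in the original argument, which we cite in its arXiv version. Lemma B.1 there requires both of the factors being compared to have diagonals bounded away from zero, and the members of the sieve need not satisfy this. Also, that lemma bounds the Hellinger distance by the square root of the uniform distance. The Gaussian estimates are therefore invoked at radius $\eps_n^2$, whereas the hypothesis supplies them at radius $\eps_n$.
\end{rk}

\subsection{The Role of Non-degeneracy}

If \eqref{eq:nondeg} is simply deleted, the statement becomes false, even when the true covariance is positive at every point.

\begin{prop}\label{prop:counter}
For $D=1$ there are a design, a prior as in \eqref{eq:model}, and a strictly positive $\bL_0$ in the support of the prior with the following property. For some constant $C\ge1$, the sequence $\eps_n=Cn^{-1/4}$ satisfies $\phi_{\bL_0}(\eps_n)\le n\eps_n^2$ for all $n$, but \eqref{eq:contract} fails with $M_n=n^{1/8}$.
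\end{prop}
\begin{proof}
The example is constructed in Section \ref{apx:counter} of the supplement. It plays no part in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reduced posterior contraction in the dynamic covariance model to two calculations. The first concerns a single observation (Lemma \ref{lem:one}). It uses a bounded Lipschitz statistic, so nearly singular and very large prior draws need no separate treatment. The second is a one-dimensional Gaussian integral (Lemma \ref{lem:gauss}), which replaces both the sieve and its entropy bound.

We have not optimized the dependence on $D$. The argument also uses the fact that the prior on the Cholesky factor is Gaussian. It therefore does not cover the dynamic correlation model of \citet{lan20}, whose rows are constrained to spheres. An analogue of Lemma \ref{lem:gauss} for such priors would be a natural next step.

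\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix
\numberwithin{equation}{section}

\section{Posterior Contraction}\label{apx:main}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, taken entrywise for matrices and tuples of matrices. Let $Z\sim\mathcal N_D(0,I)$. For an invertible $D\times D$ matrix $A$, let $p_A$ be the density of $X=AZ$ and $\E_A$ the corresponding expectation. Put
\[
H^2(A)=\int(\sqrt{p_A}-\sqrt{p_I})^2,\qquad K(A)=\E_I\log(p_I/p_A).
\]
If $|A\tp A-I|\le\frac12$, the eigenvalues $\lambda_j$ of $A\tp A$ are at least $\frac12$. In that case the usual inequality $H^2\le K$ and the bound $\log\lambda\le\lambda-1$ give
\begin{equation}\label{eq:KL}
H^2(A)\le K(A)=\frac12\sum_{j}\big(\lambda_j^{-1}-1+\log\lambda_j\big)\le\sum_j\frac{(\lambda_j-1)^2}{2\lambda_j}\le|A\tp A-I|^2 .
\end{equation}

We read the covariance off the characteristic function, a familiar device \citep[see, e.g.,][]{belomestny19}. Define $\psi:\mathbb R^D\to\mathbb R^{D\times D}$, its mean $\mu$, and a function $g_B$ for each matrix $B$, by
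\[
\psi_{jk}(x)=\frac{\cos(x_j+x_k)-\E\cos(Z_j+Z_k)}{4D},\qquad
\mu(A)=\E\psi(AZ),\qquad g_B(x)=1+\langle\mu(B),\psi(x)\rangle .
\]
Each of the $D^2$ entries of $\psi$ is bounded by $1/(2D)$ and has Lipschitz constant at most $1/(2D)$. Hence $|\psi|\le\frac12$, $|\mu|\le\frac12$, $\frac34\le g_B\le\frac54$, and
\begin{equation}\label{eq:lip}
|\mu(A)-\mu(B)|\le\E|(A-B)Z|\le|A-B| .
\end{equation}
Also $\mu(I)=0$, so $\E_Ig_B=1$.

\begin{lem}\label{lem:one}
There is a constant $c_D$ such that, for all invertible $A$ and $B$,
\[
\text{\rm(i)}\ \ H(A)\le c_D|\mu(A)|,\qquad\quad
\text{\rm(ii)}\ \ \E_A[1/g_B]\le\exp\big\{-\tfrac12|\mu(A)|^2+\tfrac12|A-B|^2\big\}.
\]
\end{lem}
\begin{proof}
(i) Write $A\tp A=[\sigma_{jk}]$ and $w_{jk}=\E_A\cos(X_j+X_k)=\exp\{-\frac12(\sigma_{jj}+\sigma_{kk})-\sigma_{jk}\}$. Then
\[
\sigma_{jk}=\tfrac14\log(w_{jj}w_{kk})-\log w_{jk},
\]
and $w_{jk}$ equals $4D\mu_{jk}(A)$ plus a positive constant. Thus $A\tp A=F(\mu(A))$ for a fixed map $F$ that is smooth near $0$ and has $F(0)=I$. So there is $c=c(D)$ such that $|A\tp A-I|\le c|\mu(A)|$ whenever $|\mu(A)|\le1/(2c)$. In that range \eqref{eq:KL} gives $H(A)\le c|\mu(A)|$. Outside it, $H(A)\le\sqrt2\le3c|\mu(A)|$.

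(ii) Apply $1/(1+u)\le1-u+2u^2$, valid for $u\ge-\frac12$, to $u=\langle\mu(B),\psi\rangle$. Since $u^2\le\frac14|\mu(B)|^2$,
\[
\E_A[1/g_B]\le1-\langle\mu(A),\mu(B)\rangle+\tfrac12|\mu(B)|^2
=1-\tfrac12|\mu(A)|^2+\tfrac12|\mu(A)-\mu(B)|^2 .
\]
Now use \eqref{eq:lip} and $1+v\le e^v$.
\end{proof}

The next lemma takes the place of the link between small balls and metric entropy \citep{kuelbs93}. The determinant in it is familiar from information bounds for GP prediction \citep{seeger08}.

\begin{lem}\label{lem:gauss}
Let $\Pi$ be a Gaussian distribution on a Euclidean space, with any mean and a possibly singular covariance $V$. Put $m(a)=\int e^{-|a-b|^2/2}\,\Pi(db)$. Then for every point $a_0$,
\[
\int\frac{\Pi(da)}{m(a)}=\det(I+V)\le\frac1{m(a_0)^2}.
\]
\end{lem}
\begin{proof}
After a translation and a rotation, all three expressions factor over the coordinates. So it suffices to take $\Pi=\mathcal N(0,\lambda)$ on the line, with $\lambda\ge0$. Then
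\[
m(a)=(1+\lambda)^{-1/2}\exp\Big\{-\frac{a^2}{2(1+\lambda)}\Big\}\le(1+\lambda)^{-1/2},
\]
and $\int m^{-1}d\Pi=(1+\lambda)^{1/2}\big(1-\frac{\lambda}{1+\lambda}\big)^{-1/2}=1+\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Standardize by setting $X_i=\bL_0(t_i)^{-1}Y_i$ and $A_i=\bL_0(t_i)^{-1}\bL(t_i)$. This changes neither the posterior nor the Hellinger distances. The prior law of $\bA=(A_1,\dots,A_n)$, again written $\Pi$, is a Gaussian distribution on a Euclidean space. Let $m$ be as in Lemma \ref{lem:gauss}. Given $\bA$, the data have density $p_\bA(x)=\prod_ip_{A_i}(x_i)$. The true value is $\bA_0=(I,\dots,I)$, with density $p_0$ and expectation $\E_0$. Put
\[
r(\bA)=\frac12\sum_{i=1}^n|\mu(A_i)|^2\le\frac n8 .
\]
Lemma \ref{lem:one}(i) gives $d_n^2(\bL,\bL_0)\le2c_D^2\,r(\bA)/n$, so it is enough to bound the expected posterior mean of $r$.

\medskip\noindent\emph{Step 1: averaging over the prior.} Define
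\[
G_\bB(x)=\prod_{i=1}^ng_{B_i}(x_i),\qquad T(x)=\int G_\bB(x)\,\Pi(d\bB),
\]
so that $\E_0T=1$. By the Cauchy--Schwarz inequality,
\[
\frac{m(\bA)^2}{T(x)}\le\int\frac{e^{-|\bA-\bB|^2}}{G_\bB(x)}\,\Pi(d\bB).
\]
Independence and Lemma \ref{lem:one}(ii) give $\E_\bA[1/G_\bB]\le e^{-r(\bA)+|\bA-\bB|^2/2}$. The right side of the last display therefore has $\E_\bA$-expectation at most $e^{-r(\bA)}m(\bA)$. Hence
\begin{equation}\label{eq:key}
\E_\bA\big[e^{r(\bA)}/T\big]\le1/m(\bA).
\end{equation}

\medskip\noindent\emph{Step 2: passing to the posterior.} We use a change of measure, as in \citet{zhang06}. Let $q=\int p_\bA\,\Pi(d\bA)$ be the marginal density of the data. Let $\mathbb E$ denote expectation when the data are drawn from $p_0$ and $\bA$ is then drawn from the posterior. This joint law is $p_0(x)p_\bA(x)q(x)^{-1}\,dx\,\Pi(d\bA)$. By Tonelli's theorem, \eqref{eq:key} and Lemma \ref{lem:gauss},
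\[
\mathbb E\Big[\frac{e^{r}\,q}{T\,p_0}\Big]=\int\E_\bA\big[e^{r(\bA)}/T\big]\,\Pi(d\bA)\le\int\frac{\Pi(d\bA)}{m(\bA)}\le\frac1{m(\bA_0)^2}.
\]
Take logarithms and apply Jensen's inequality. Both $r$ and $\log T$ are bounded, and $\E_0\log T\le\log\E_0T=0$, so
\begin{equation}\label{eq:info}
\mathbb E\,r\le\E_0\log(p_0/q)-2\log m(\bA_0).
\end{equation}

\medskip\noindent\emph{Step 3: prior mass.} Both terms in \eqref{eq:info} are controlled by the prior mass near the truth. We may assume that $\phi:=\phi_{\bL_0}(\eps)$ is finite. The Cameron--Martin formula states that, for $h\in\mathbb H$, the law of $\bL+h$ has density $\exp(\hat h-\frac12\|h\|_{\mathbb H}^2)$ with respect to the law of $\bL$, under which $\hat h\sim\mathcal N(0,\|h\|_{\mathbb H}^2)$ \citep[Section 3]{vdv08b}. This density has second moment $e^{\|h\|_{\mathbb H}^2}$. For $S=\{\bL:\|\bL-\bJ\|_\infty<\eps\}$, the Cauchy--Schwarz inequality then gives
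\[
\Pi(S)^2=\Pi(\bL+h\in S+h)^2\le e^{\|h\|_{\mathbb H}^2}\,\Pi(S+h).
\]
If $\|\bJ+h-\bL_0\|_\infty<\eps$, then $S+h$ lies within $2\eps$ of $\bL_0$. Optimizing over such $h$ yields
\begin{equation}\label{eq:mass}
\Pi\big(\|\bL-\bL_0\|_\infty<2\eps\big)\ge e^{-2\phi}.
\end{equation}
With $\delta=2D\kappa_n\eps$, the set $U=\{\bA:\max_i|A_i-I|\le\delta\}$ therefore has $\Pi(U)\ge e^{-2\phi}$. In particular, $m(\bA_0)\ge e^{-n\delta^2/2-2\phi}$.

Suppose that $\delta\le\frac16$. On $U$ we have $|A_iA_i^{\mathsf T}-I|\le2\delta+\delta^2\le3\delta\le\frac12$, so $K(A_i)\le9\delta^2$ by \eqref{eq:KL}. As in \citet{barron87}, the bound $q\ge\Pi(U)\int p_\bA\,\Pi(d\bA\mid U)$ and Jensen's inequality give
\[
\E_0\log(p_0/q)\le-\log\Pi(U)+\int\sum_{i=1}^nK(A_i)\,\Pi(d\bA\mid U)\le2\phi+9n\delta^2 .
\]
Substituting the two bounds into \eqref{eq:info}, we obtain
\[
\mathbb E\,r\le10n\delta^2+6\phi .
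\]
This also holds for $\delta>\frac16$, because $r\le n/8$. Multiplying by $2c_D^2/n$ proves \eqref{eq:risk}.

Finally, take $\eps=\eps_n$. By Markov's inequality, the posterior probability in \eqref{eq:contract} has expectation at most $C_D(\kappa_n^2+1)/M_n^2$. Under \eqref{eq:nondeg} this tends to zero.
\end{proof}

\section{Failure of Contraction without Non-degeneracy}\label{apx:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $\mathcal X=\{1,2,\dots\}$ and $t_i=i$. With independent standard normal variables $\xi_0,\xi_1,\dots$, define the prior and a family of candidate truths by
\[
\bL(i)=1+\xi_0+2^{-i}\xi_i,\qquad \bL_s(i)=2^{-i}s_i,\quad s\in\{1,2\}^{\mathcal X}.
\]
Then $\bL-1$ is a centered Gaussian element of the separable Banach space of convergent sequences, and so it is tight. For every finitely supported sequence $(b_j)_{j\ge0}$, its RKHS contains $h(i)=b_0+2^{-i}b_i$, with $\|h\|_{\mathbb H}^2\le\sum_jb_j^2$.

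We first check the hypotheses for every $s$ and either center $\bJ\in\{0,1\}$. Let $k\ge1$ be an integer. Choose $b_0=-\bJ$, $b_i=s_i$ for $1\le i\le k+1$, and $b_i=0$ otherwise. Then $\|\bJ+h-\bL_s\|_\infty<2^{-k}$ and $\|h\|_{\mathbb H}^2\le4k+5$. Moreover,
\[
\Pi\big(\|\bL-\bJ\|_\infty<2^{-k}\big)\ge\Pr\big(|1-\bJ+\xi_0|<2^{-k-1}\big)\prod_{i\ge1}\Pr\big(|\xi_i|\le2^{i-k-1}\big).
\]
Each of the first $k+1$ factors is at least a constant multiple of $2^{-k}$. The product of the others is the positive constant $\prod_{j\ge0}\Pr(|\xi_0|\le2^j)$. Thus $\phi_{\bL_s}(2^{-k})=O(k^2)$, uniformly in $s$. By \eqref{eq:mass}, every $\bL_s$ lies in the support of $\Pi$. Since $\phi_{\bL_s}$ is nonincreasing, $\eps_n=Cn^{-1/4}$ satisfies $\phi_{\bL_s}(\eps_n)\le n\eps_n^2$ for all $n$ and $s$ once $C$ is large enough.

Next we use Assouad's averaging argument. Let $R_n(s)\le2$ be the left side of \eqref{eq:risk} for $\bL_0=\bL_s$, and draw the $s_i$ independently and uniformly from $\{1,2\}$. Let $f_1$ and $f_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,4)$, and let $\eta>0$ be their Hellinger distance.

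Fix $i\le n$ and condition on $(s_j,Y_j)_{j\ne i}$. For $a\in\{1,2\}$, let $u_a(x)$ be the posterior mean, when $2^iY_i=x$, of the squared Hellinger distance between $p_{\bL,i}$ and $\mathcal N(0,4^{-i}a^2)$. The triangle inequality and scale invariance give $u_1+u_2\ge\eta^2/2$. The conditional expected loss at $t_i$ is therefore
\[
\frac12\int(u_1f_1+u_2f_2)\ge\frac{\eta^2}4\int\min(f_1,f_2)=:\gamma>0 .
\]
Hence the average of $R_n(s)$ over $s$ is at least $\gamma$ for every $n$.

Suppose that \eqref{eq:contract} held with $M_n=n^{1/8}$ for every $s$. Since $M_n\eps_n\to0$ and $d_n^2\le2$, we would have $R_n(s)\to0$ for every $s$. By dominated convergence the average would also tend to zero, a contradiction. So \eqref{eq:contract} fails for some $\bL_0=\bL_s$.
\end{proof}

\end{document}
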